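\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathbf e}
\newcommand{\wh}{\widehat}
\newcommand{\smin}{\sigma_{\min}}

\title{Probabilistic Analysis of Modified Gram--Schmidt on Gaussian Data without a Model for the Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

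\begin{document}
\maketitle

\begin{abstract}
We analyze modified Gram--Schmidt in deterministic binary arithmetic, with rounding to nearest, fused multiply-adds, and sequential inner products. Only the input is random. Do the rounding errors behave like independent noise, and does the computed basis \(\wh Q\) stay well conditioned when the input is singular? For the first question, take any \(m\times n\) matrix with entries in \([-1,1]\) and \(m\ge\max\{4n,40\}\), add Gaussian noise of standard deviation \(\sigma\le1\), and use at least \(C\log(m/\sigma)\) bits, where \(C\) is a large absolute constant. We prove that the errors of all the multiply-adds jointly have nearly the same low-frequency Fourier coefficients and low-order moments as independent uniform variables. This gives a normal approximation for the coefficient errors and, up to a normalization term, the mean-square loss of orthogonality. For standard Gaussian input with \(m^a\le n\le m^{1-a}\), at least \((\ln m)^3\) bits, and exact normalization, it gives \(\kappa(\wh Q)-1\sim2c_*u\sqrt n\) in probability, where \(u\) is the unit roundoff and \(c_*\approx0.30\). For the second question, let the input be \(G\Sigma\Omega\), with independent standard Gaussian factors and any nonzero diagonal \(\Sigma\). With at least \(C\log m\) bits, \(\kappa(\wh Q)\le Cmn^2\) holds with probability at least \(1-C\sqrt{n^5/m}\), whatever the rank or conditioning of \(\Sigma\).
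\end{abstract}

\section{Introduction}
\subsection{History}

Bj\"orck \cite{bjorck} proved that the loss of orthogonality of modified Gram--Schmidt (MGS) is at most \(u\kappa(A)\) times a polynomial in the dimensions; see also Bj\"orck and Paige \cite{bp}. Giraud and Langou \cite{gl} studied when the computed basis is well conditioned. These worst-case conclusions require \(u\kappa(A)\) to be small.

A second line of work treats rounding errors as random variables. Higham and Mary \cite{hm19,hm20} developed the modern framework, Connolly and Higham \cite{ch} applied it to Householder QR, and Zou \cite{zou} applied it to MGS. Fang and Chen \cite{fc} computed error variances for random data. All these results assume independence or mean independence of the errors. Stochastic rounding enforces mean independence \cite{chm}, and it can raise the small singular values of a stored matrix \cite{dexter,myd}. Under rounding to nearest, however, every error is a function of the input, and independence is only a hypothesis.

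A third line of work derives error distributions from the distribution of the data. It includes laws for individual roundings and expressions \cite{bb,cdrs}, the Fourier theory of quantization noise \cite{wk}, and limit theorems in fixed dimension as the precision tends to infinity, which go back to Voevodin \cite{voevodin}. We know of no such result for Gram--Schmidt when the precision is only logarithmic in the dimensions.

\subsection{Overview}

Our starting point is the paper of Lotfi, Langou, and Meysami \cite{llm}. They represent orthogonalization errors by Gaussian noise and support this choice by experiments. They also fit a noise level \(cu\|a_k\|_2\) with \(c\approx0.4\) and propose a score for the damage done to each column. Their motivation is that MGS often works where the classical bounds give no guarantee. We address both their model and their motivation for the floating-point algorithm itself, executed with rounding to nearest, fused multiply-adds, and sequential inner products.

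Theorem~\ref{thm:main} concerns the model. Its input is an arbitrary matrix with entries in \([-1,1]\) and \(m\ge\max\{4n,40\}\), perturbed by Gaussian noise of size \(\sigma\le1\) as in smoothed analysis \cite{sst}. The precision is at least \(C\log(m/\sigma)\) bits. The algorithm commits \(mn(n-1)\) multiply-add errors. This can be far more than the number of input bits, so true independence is impossible. We show that all their nontrivial joint Fourier coefficients of low frequency are nevertheless small. In the language of Naor and Naor \cite{nn}, the errors form a small-bias source.

Three consequences follow. The coefficient errors are approximately independent Gaussians whenever no single rounding dominates them (Corollary~\ref{cor:gauss}). An explicit damage score gives the mean-square loss of orthogonality, up to a normalization term (Theorem~\ref{thm:ms}). For standard Gaussian input with \(m^a\le n\le m^{1-a}\), at least \((\ln m)^3\) bits, and exact normalization, a computed constant \(c_*\approx0.30\) takes the place of the fitted one (Theorem~\ref{thm:kappa}).

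Theorem~\ref{thm:rank} concerns the motivation. Its input is \(G\Sigma\Omega\), with Gaussian \(G\) and \(\Omega\), an arbitrary nonzero diagonal \(\Sigma\), and \(m\gg n^5\). With at least \(C\log m\) bits, \(\kappa(\wh Q)\le Cmn^2\) holds with high probability. The bound involves neither \(\Sigma\) nor \(u\), and the input may have rank one.

The constants \(C\) are large and have not been optimized. The results are therefore asymptotic in nature and give no numerical certificate for single or double precision.

\subsection{Motivation and problem-solving strategy}

A rounding error late in the computation depends on the last digits of its operands, and those digits depend on all earlier errors. We avoid tracking this dependence. Once the first \(j-1\) columns are fixed, the pivot \(\wh q_j\) and the vector projected against it come from different input columns. They are therefore independent. A crude forward error bound shows that both are spread out, and products of independent, spread-out numbers have nearly uniform low digits. This is the principle behind the inner-product extractor of Chor and Goldreich \cite{cg}. We use it through the double large sieve of Bombieri and Iwaniec \cite{bi}.

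The main obstacle is the update \(v-rq\). Its multiplier \(r\) is computed from \(q\) and \(v\) and carries \(m\) rounding errors of its own, so the operands are dependent. We expand the entire rounded inner product in a Fourier series. There are exponentially many terms, but each is exponentially small, and the decay wins when the precision is a large multiple of \(\log(m/\sigma)\).

Singular inputs require a different idea. Storing the input creates singular values of order \(u\), and we must show that the algorithm's own errors do not cancel them. Before a column has been reduced to a small residual, its computation has almost no information about the storage errors. After that point, its errors are too small to matter.

\subsection{Paper organization}

Section~\ref{sec:not} specifies the arithmetic and the algorithm. Section~\ref{sec:det} collects deterministic relations. Section~\ref{sec:exact} shows that the computed vectors are spread out. Section~\ref{sec:one} analyzes one projection, and Section~\ref{sec:joint} the whole factorization. Section~\ref{sec:loss} evaluates the loss of orthogonality. Section~\ref{sec:rank} treats inputs of any rank and uses only Sections~\ref{sec:not} and~\ref{sec:det}.

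\section{Notation}\label{sec:not}

Let \(X\in\R^{m\times n}\), \(2\le n\le m\), have columns \(x_k\). Its exact QR factors, when it has full rank, are \(Q=[q_1,\dots,q_n]\) and \(R\), with \(r_{jj}>0\). The orthogonal projector onto \(\operatorname{span}(x_1,\dots,x_j)^\perp\) is \(P_j\), and the projector onto the first \(i\) coordinates is \(J_i\). We write \(\kappa=\sigma_{\max}/\smin\) and \(\ee(t)=\exp(2\pi\mathrm it)\). Cubes have sides parallel to the axes. The letters \(C,c\) denote positive absolute constants that may change. The symbol \(L^{O(1)}\) denotes a bound with an absolute exponent, and these exponents are always fixed before the precision is chosen.

The arithmetic has \(p\) bits and unbounded exponent range, and \(u=2^{-p}\). For \(z\ne0\), set
\[
\ulp(z)=u\chi(z),\qquad \chi(z)=2^{\lfloor\log_2|z|\rfloor+1}.
\]
Then \(\fl(z)\) is the multiple of \(\ulp(z)\) nearest to \(z\), with any fixed rule for ties, and \(\fl(0)=0\). Thus \(|\fl(z)-z|\le u\min\{|z|,|\fl(z)|\}\). The function \(\ulp\) is locally constant outside \(\mathcal B=\{0\}\cup\{\pm2^k:k\in\Z\}\).

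The algorithm starts from \(A=\fl(X)\) and \(\wh v_k^{(1)}=a_k\). Step \(j\) first normalizes \(v=\wh v_j^{(j)}\). We allow any fixed measurable rule that returns \(\wh q_j\) and \(\wh r_{jj}>0\) with
\begin{equation}\label{eq:norm}
\bigl|\|\wh q_j\|_2-1\bigr|\le\mu,\qquad
\|\wh r_{jj}\wh q_j-v\|_2\le\min\{u,\mu\}\|v\|_2,\qquad 0\le\mu\le mu.
\end{equation}
We always assume \(m^2u\le c\). For \(m\ge40\), ordinary floating-point normalization satisfies \eqref{eq:norm} with \(\mu=mu\). An accurately accumulated norm gives \(\mu=O(u)\). Exact normalization, the idealization used in \cite{llm}, is \(\mu=0\). If \(v=0\), we say that the algorithm breaks down and set \(\wh q_j=0\), \(\wh r_{jj}=0\).

For each \(k>j\), step \(j\) then takes \(q=\wh q_j\) and \(v=\wh v_k^{(j)}\) and computes, entry by entry,
\begin{equation}\label{eq:step}
s_0=0,\quad s_i=\fl(s_{i-1}+q_iv_i),\qquad
\wh r_{jk}=s_m,\qquad
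(\wh v_k^{(j+1)})_i=\fl(v_i-\wh r_{jk}q_i).
\end{equation}
A rounding with argument \(z\) has \emph{spacing} \(h=\ulp(z)\) and \emph{scaled error} \(\theta=(\fl(z)-z)/h\in[-\frac12,\frac12]\). We write \(h_{ijk},\theta_{ijk}\) for the inner product and \(h'_{ijk},\theta'_{ijk}\) for the update. The vector of all \(mn(n-1)\) scaled errors is \(\Theta\). In exact arithmetic the arguments would be
\begin{equation}\label{eq:args}
q_j^TJ_iP_{j-1}x_k\qquad\text{and}\qquad e_i^TP_jx_k.
\end{equation}

We use two elementary facts. A Gaussian vector with covariance \(\sigma^2I\) lies within \(t\le\sigma\) of a given subspace of codimension at least \(d\) with probability at most \((t/\sigma)^d\). Also, if each of the \(n\) columns of a matrix is at distance at least \(t\) from the span of the others, then its smallest singular value is at least \(t/\sqrt n\).

\section{Deterministic Error Relations}\label{sec:det}

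We begin with identities that are essentially due to Bj\"orck \cite{bjorck}. For \(j<k\), define the coefficient error and the update error by
\[
\delta_{jk}=\wh r_{jk}-\wh q_j^{\,T}\wh v_k^{(j)}=\sum_ih_{ijk}\theta_{ijk},\qquad
f_{jk}=\wh v_k^{(j+1)}-\wh v_k^{(j)}+\wh r_{jk}\wh q_j=(h'_{ijk}\theta'_{ijk})_{i=1}^m.
\]
Set \(f_{kk}=\wh r_{kk}\wh q_k-\wh v_k^{(k)}\), and let \(F\) have columns \(\sum_{j\le k}f_{jk}\). Let \(U\) be the strictly upper triangular part of \(\wh Q^T\wh Q\). Define strictly upper triangular matrices \(Z,Z'\) by
\[
Z_{jk}=-\delta_{jk}+\wh q_j^{\,T}\sum_{l=j}^{k-1}f_{lk},\qquad
Z'_{jk}=\wh q_j^{\,T}f_{kk}+(1-\|\wh q_j\|_2^2)\wh r_{jk}.
\]

\begin{lm}[Error identities]\label{lm:id}
We have
\[
\wh Q\wh R=A+F,\qquad U\wh R=Z+Z',\qquad \|f_{jk}\|_2\le2u\|x_k\|_2.
\]
If \(A+F\) has full column rank, then there is no breakdown, \(|Z_{jk}|+|Z'_{jk}|\le Cmu\|x_k\|_2\), and for every invertible diagonal \(D\),
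\begin{equation}\label{eq:smin}
\frac1{\smin(\wh Q)}\le\max\left\{2,\ \frac{8\|(Z+Z')D^{-1}\|_2}{\smin((A+F)D^{-1})}\right\}.
\end{equation}
\end{lm}

\begin{proof}
Summing the definitions gives \(\wh v_k^{(j)}=\sum_{l=j}^k(\wh r_{lk}\wh q_l-f_{lk})\). The case \(j=1\) is the first identity, and multiplication by \(\wh q_j^{\,T}\) gives the second.

Each partial sum in \eqref{eq:step} is at most \(2\|v\|_2\) in modulus, so \(|\delta_{jk}|\le2mu\|v\|_2\). Since \(\|I-qq^T\|_2\le1\), a step increases \(\|v\|_2\) by a factor of at most \(1+Cmu\). The input rounding and all the steps together increase it by a factor of at most \(2\). This gives the bound on \(f_{jk}\). A breakdown would make \(\wh Q\wh R\) rank deficient. In its absence, the bounds on \(Z\) and \(Z'\) follow from these estimates and \eqref{eq:norm}.

Finally, let \(y=\wh RD^{-1}z\). Then
\[
\|\wh Qy\|_2^2\ge\tfrac12\|y\|_2^2-2\|y\|_2\|Uy\|_2.
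\]
Hence \(\|y\|_2\le\max\{2\|\wh Qy\|_2,8\|Uy\|_2\}\). Substituting \(Uy=(Z+Z')D^{-1}z\) and \(\wh Qy=(A+F)D^{-1}z\) proves \eqref{eq:smin}.
\end{proof}

The same identities give the only forward error bound that we need.

\begin{lm}[Forward error]\label{lm:fwd}
Suppose that \(m\le L\), \(\|X\|_F\le L^{O(1)}\), and \(\smin([x_1,\dots,x_j])\ge L^{-O(1)}\). Let \(u\le L^{-C}\), with \(C\) sufficiently large in terms of these exponents. Then the first \(j\) steps do not break down, and every quantity formed in them is within \(L^{O(1)}u\) of its exact counterpart.
\end{lm}

\begin{proof}
First restrict all matrices to the leading \(j\) columns. Since \(\|\wh Q\wh R-X\|_2\le L^{O(1)}u\), there is no breakdown. Since \(\|\wh Q\|_2\le2\sqrt n\), we also have \(\|\wh R^{-1}\|_2\le L^{O(1)}\). Lemma~\ref{lm:id} gives \(\|U\|_2\le L^{O(1)}u\), and therefore \(\|\wh R^T\wh R-X^TX\|_2\le L^{O(1)}u\). The derivative of the Cholesky factor is bounded by \(L^{O(1)}\) between these two matrices. Thus \(\wh R\) and \(\wh Q=(A+F)\wh R^{-1}\) are within \(L^{O(1)}u\) of \(R\) and \(Q\).

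On any column, step \(l\le j\) consequently applies the contraction \(I-q_lq_l^T\) with error \(L^{O(1)}u\). These errors add, which proves the claim for the updated vectors and then for the partial sums.
\end{proof}

\section{Gram--Schmidt Vectors Subject to Gaussian Noise}\label{sec:exact}

This section shows that the operands in \eqref{eq:step} are spread out almost down to the scale \(u\). Through Section~\ref{sec:loss} we assume
\begin{equation}\tag{H}\label{H}
\begin{gathered}
X=A_0+\sigma G,\qquad \max_{i,k}|(A_0)_{ik}|\le1,\qquad 0<\sigma\le1,\qquad m\ge\max\{4n,40\},\\
L\ge m/\sigma\text{ is an integer},\qquad u\le L^{-C_0}.
\end{gathered}
\end{equation}
Here \(A_0\) is fixed, \(G\) has independent \(N(0,1)\) entries, and \(C_0\) is a sufficiently large absolute constant.

\begin{lm}[Regular inputs]\label{lm:reg}
With probability at least \(1-1/L\), the matrix \(X\) is \emph{regular} in the following sense.
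\begin{enumerate}
\item \(\|X\|_F\le L^2\) and \(\smin(X)\ge L^{-26}\).
\item Every number in \eqref{eq:args} is at distance at least \(L^{-80}\) from \(\mathcal B\).
\item \(\|P_nz\|_2\ge L^{-176}\|z\|_2\) for every \(z\) with at most \(2m/3\) nonzero entries, and for every \(z\in\Z^m\) with \(\|z\|_\infty\le L^{84}\).
\end{enumerate}
\end{lm}

\begin{proof}
We discard five events, each of probability at most \(L^{-2}\). The first is \(\|X\|_F>L^2\), by Markov's inequality.

Consider a submatrix \(X'\) formed by at least \(m/3\) rows. A given column of \(X'\) is within \(L^{-25}\) of the span of the others with probability at most \((L^{-24})^{m/12}\). A union bound over \(n2^m\) choices gives \(\smin(X')\ge L^{-26}\) for all such \(X'\). This proves item 1. If \(z\) vanishes on the rows of \(X'\) and \(P_nz=z-Xy\), then \(\|X'y\|_2\le\|P_nz\|_2\). Hence \(\|z\|_2\le(1+L^{28})\|P_nz\|_2\), which proves the first part of item 3. In particular, \(\|P_je_i\|_2\ge L^{-29}\) for all \(i,j\).

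Next fix a nonzero integer vector \(z\), and suppose that \(z/\|z\|_2\) is within \(L^{-176}\) of some \(Xy\). Then some \(|y_k|\ge L^{-3}\), so \(x_k\) is within \(L^{-173}\) of the span of \(z\) and the other columns. This has probability at most \(n(L^{-172})^{3m/4}\). There are at most \(L^{85m}\) vectors \(z\) to consider, and item 3 follows.

Given the earlier columns, \(e_1^TP_{j-1}x_j\) is Gaussian with standard deviation \(\sigma\|P_{j-1}e_1\|_2\). After discarding a fourth event, we therefore have \(|e_1^Tq_j|\ge L^{-35}\) for all \(j\). Given \(x_1,\dots,x_j\), the two numbers in \eqref{eq:args} are Gaussian, with standard deviations
\[
\sigma\|P_{j-1}J_iq_j\|_2\ge\sigma q_j^TJ_iq_j\ge\sigma(e_1^Tq_j)^2
\qquad\text{and}\qquad\sigma\|P_je_i\|_2.
\]
Outside the discarded events, both standard deviations are at least \(L^{-71}\) and both numbers lie in \([-L^2,L^2]\). The part of this interval within \(L^{-80}\) of \(\mathcal B\) has length at most \(L^{-77}\). A union bound over at most \(L^3\) arguments proves item 2.
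\end{proof}

We now condition on the leading digits of the input. This makes the spacings constant.

\begin{df}[Good cells]
Partition \(\R^{m\times n}\) into grid cubes of side \(w=L^{-W}\), called \emph{cells}. A cell is \emph{good} if it contains a regular matrix. Here \(W\) is a sufficiently large absolute constant, fixed before \(C_0\).
\end{df}

\begin{lm}[Spread of the computed vectors]\label{lm:spread}
On a good cell there is no breakdown, and every spacing is a constant in \([\frac12L^{-80}u,4L^2u]\). Condition on such a cell and on \(x_1,\dots,x_{j-1}\), and let \(k>j\). Then \(q=\wh q_j\) and \(v=\wh v_k^{(j)}\) are functions of the independent vectors \(x_j\) and \(x_k\), respectively. Moreover, for \(t\ge u\):
\begin{enumerate}
\item If \(|I|\le2m/3\), each of the subvectors \(q_I\) and \(v_I\) lies in any given cube of side \(t\) with probability at most \((L^{O(1)}t)^{|I|}\).
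\item If \(0\ne b'\in\Z^m\), \(\|b'\|_\infty\le L\), and \(\tau=\sum_ib'_iq_i/h'_{ijk}\), then \(u\tau\) lies in any given interval of length \(t\) with probability at most \(L^{O(1)}t\).
\end{enumerate}
\end{lm}

\begin{proof}
On a good cell, \(Q\), \(R\), \(R^{-1}\), and the \(P_j\) have derivatives bounded by \(L^{O(1)}\), with an exponent independent of \(W\). For large \(W\), the bounds of Lemma~\ref{lm:reg} thus hold on the whole cell up to a factor \(3/2\). Lemma~\ref{lm:fwd} now gives the first assertion. The second follows from \eqref{eq:step}. Conditional on the cell, the entries of \(X\) are independent, with densities at most \(2/w\).

Up to an error \(L^{O(1)}u\), we have \(q=\phi(x_j)\) with \(\phi(x)=P_{j-1}x/\|P_{j-1}x\|_2\). The derivative of \(\phi\) is \(P_j/r_{jj}\). Let \(T\) be an \(\ell\times m\) matrix that either selects \(\ell\le2m/3\) coordinates, or is the single row \(z^T/\|z\|_2\) for an integer vector as in Lemma~\ref{lm:reg}. Let \(M\) be the derivative of \(T\phi\) at one point of the cell. Since \(\|P_jz\|_2\ge\|P_nz\|_2\), the \(\ell\)th singular value of \(M\) is at least \(L^{-O(1)}\), with an exponent independent of \(W\).

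Choose a set \(S\) of \(\ell\) columns that maximizes \(|\det M_S|\). By Cramer's rule, \(M=M_SY\), where all entries of \(Y\) have modulus at most one. Hence \(\smin(M_S)\ge\sigma_\ell(M)/m\). For large \(W\), the derivative of \(T\phi\) varies on the cell by less than half this amount. With the coordinates outside \(S\) fixed, \(T\phi\) therefore shrinks distances by a factor of at most \(L^{O(1)}\).

If \(Tq\) lies in a given cube of side \(t\), the coordinates in \(S\) are thus confined to a set of diameter \(L^{O(1)}t\). This has probability at most \((2L^{O(1)}t/w)^\ell\). The same proof applies to \(v\), with \(\phi(x)=P_{j-1}x\), and item 1 follows. For item 2, let \(h'=\max_ih'_{ijk}\) and \(z_i=b'_ih'/h'_{ijk}\). These are integers of modulus at most \(L^{84}\), and \(u\tau=(u/h')z^Tq\) with \(u/h'\ge L^{-3}\).
\end{proof}

This lemma says nothing about the last digits of \(q\) and \(v\). The next section shows that no such information is needed.

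\section{Rounding Errors in One Orthogonal Projection}\label{sec:one}

We first recall the double large sieve \cite{bi}, with a proof to make the dependence on the dimension explicit.

\begin{lm}[Double large sieve]\label{lm:sieve}
Let \(Y_1,Y_2\in\R^\ell\) be independent, with \(\|Y_1\|_\infty\le B_1\), \(\|Y_2\|_\infty\le B_2\), and \(B_1B_2\ge1\). Suppose that \(Y_1\) lies in any cube of side \(1/B_2\) with probability at most \(\pi_1\), and \(Y_2\) in any cube of side \(1/B_1\) with probability at most \(\pi_2\). Then, for \(|f|,|g|\le1\),
\[
|\E f(Y_1)g(Y_2)\ee(Y_1^TY_2)|^2\le(50B_1B_2)^\ell\pi_1\pi_2.
\]
\end{lm}

\begin{proof}
Write \(\check\varphi(x)=\int\varphi(y)\ee(x^Ty)\,dy\). Let \(\varphi_1,\varphi_2\) be the uniform densities on the centered cubes of sides \(1/(2B_2)\) and \(1/(4B_1)\). Then \(\check\varphi_1\ge(2/\pi)^\ell\) on \([-B_2,B_2]^\ell\), and \(\check\varphi_2\ge(2/\pi)^\ell\) on \([-2B_1,2B_1]^\ell\). Set
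\[
F_1(x)=\E f(Y_1)\varphi_1(x-Y_1),\qquad
F_2(y)=\E\frac{g(Y_2)}{\check\varphi_1(Y_2)}\varphi_2(y-Y_2).
\]
The function \(F_1\) is supported in \([-2B_1,2B_1]^\ell\), and the expectation in the statement is the integral of \(F_1\check F_2/\check\varphi_2\) over this cube. By Cauchy--Schwarz and Plancherel, its modulus is at most \((\pi/2)^\ell\|F_1\|_2\|F_2\|_2\). The inequality \(\|F_i\|_2^2\le\|F_i\|_\infty\|F_i\|_1\) gives
\[
\|F_1\|_2^2\le(2B_2)^\ell\pi_1,\qquad \|F_2\|_2^2\le(\pi/2)^{2\ell}(4B_1)^\ell\pi_2.
\]
Finally, \(8(\pi/2)^4<50\).
\end{proof}

For the rest of this section we use the conditioning and notation of Lemma~\ref{lm:spread} and drop the indices \(j,k\). The weights \(f=f(x_j)\) and \(g=g(x_k)\) are arbitrary measurable complex functions of modulus at most one.

\begin{cor}[Bilinear phases]\label{cor:bil}
Suppose that \(\lambda\in\R^m\) has exactly \(\ell\ge1\) nonzero entries, all of modulus between \(L^{-O(1)}/u\) and \(L^{O(1)}/u\). Then
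\[
\Bigl|\E fg\,\ee\Bigl(\sum_i\lambda_iq_iv_i\Bigr)\Bigr|\le\gamma^\ell,\qquad\gamma=L^{O(1)}u^{1/10}.
\]
\end{cor}

\begin{proof}
Let \(I\) be the support of \(\lambda\). Apply Lemma~\ref{lm:sieve} with \(Y_1=(\lambda_iq_i)_{i\in I}\), \(Y_2=v_I\), \(B_1=L^{O(1)}/u\), and \(B_2=L^3\), after replacing \(f,g\) by their conditional expectations given \(Y_1,Y_2\). The set \(I\) has a subset of size \(\min\{\ell,\lfloor2m/3\rfloor\}\ge3\ell/5\). Lemma~\ref{lm:spread} on this subset gives \(\pi_1,\pi_2\le(L^{O(1)}u)^{3\ell/5}\). The squared expectation is therefore at most \((L^{O(1)}u^{1/5})^\ell\).
\end{proof}

The decay is exponential in \(\ell\). This allows us to sum over all frequencies in the central estimate of the paper.

\begin{prp}[One projection]\label{prp:one}
Let \(\theta,\theta'\in[-\frac12,\frac12]^m\) be the scaled errors of the inner product and of the update.
\begin{enumerate}
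\item If \(\Phi\) is bounded by one and \(L^3\)-Lipschitz for \(\|\cdot\|_\infty\) on \([-\frac12,\frac12]^m\), then
\[
\bigl|\E fg\,\bigl(\Phi(\theta)-\textstyle\int\Phi\bigr)\bigr|\le L^{-3}.
\]
\item If \(b,b'\in\Z^m\) are not both zero and have entries of modulus at most \(L\), then
\[
|\E fg\,\ee(b^T\theta+b'^T\theta')|\le L^{-3}.
\]
\end{enumerate}
\end{prp}

\begin{proof}
We choose, in this order, a small \(\eta=L^{-O(1)}\), a large integer \(N=L^{O(1)}\), and the constant \(C_0\).

\emph{The inner product as a periodic function.}
Let \(H=\max_ih_i\). For \(y\in\R^m\), set \(\tilde s_0=0\) and let \(\tilde s_i(y)\) be the multiple of \(h_i\) nearest to \(\tilde s_{i-1}+y_i\), with ties rounded up. Put
\[
\vartheta_i(y)=(\tilde s_i-\tilde s_{i-1}-y_i)/h_i.
\]
Every \(h_i\) divides \(H\), so \(\vartheta\) is \(H\)-periodic in each variable. If \(y\) is uniform on a period cube, then \(\vartheta_i\) is uniform given \(y_1,\dots,y_{i-1}\). Hence \(\vartheta\) is uniform on \([-\frac12,\frac12]^m\).

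\emph{Smoothing.}
From now on, \(y_i=q_iv_i\). Let \(\zeta_1/H,\dots,\zeta_m/H\) be independent of each other and of \(X\), with the Fej\'er density
\[
\sum_{|\xi|<N}(1-|\xi|/N)\ee(\xi t)\le\frac1{4Nt^2},\qquad |t|\le\tfrac12.
\]
For every measurable \(H\)-periodic \(\varphi\) with \(|\varphi|\le1\),
\begin{equation}\label{eq:fourier}
\E_\zeta\,\varphi(y+\zeta)=\sum_{\xi\in\Z^m,\ \|\xi\|_\infty<N}c_\xi\,\ee(\xi^Ty/H),
\end{equation}
where \(|c_\xi|\le1\) and \(c_0\) is the mean of \(\varphi\). At most \((2Nm)^\ell\) of these vectors \(\xi\) have \(\ell\) nonzero entries. We take \(C_0\) so large that \(2Nm\gamma\le u^{1/20}\le\eta\). Corollary~\ref{cor:bil} then gives
\begin{equation}\label{eq:equi}
|\E fg\,(\varphi(y+\zeta)-c_0)|\le\sum_{\ell\ge1}(2Nm\gamma)^\ell\le2\eta.
\end{equation}

\emph{Removing the smoothing.}
Apply \eqref{eq:equi} with \(f=g=1\) to the indicator of \(\|\vartheta\|_\infty>\frac12-2\eta\), whose mean is at most \(4m\eta\). Also \(\PP(|\zeta_i|>\eta h_i)\le H/(2N\eta h_i)\le\eta\), by the choice of \(N\). Thus, outside an event of probability \(6m\eta\),
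\[
|\vartheta_i(y+\zeta)|\le\tfrac12-2\eta\quad\text{and}\quad|\zeta_i|\le\eta h_i\qquad\text{for all }i.
\]
In this case, removing \(\zeta_i\) does not change the result of the \(i\)th rounding and creates no tie. By induction, \(s_i=\tilde s_i(y+\zeta)\) for all \(i\). Consequently,
\begin{equation}\label{eq:close}
\PP\bigl(\|\theta-\vartheta(y+\zeta)\|_\infty>\eta\bigr)\le6m\eta.
\end{equation}
Together with \eqref{eq:equi} for \(\varphi=\Phi\circ\vartheta\), this bounds the expression in item 1 by \((L^3+12m+2)\eta\). Item 1 follows for small \(\eta\), and it includes item 2 when \(b'=0\).

\emph{The update.}
Suppose that \(b'\ne0\), and let \(\tau=\sum_ib'_iq_i/h'_i\). We have
\[
\theta'_i\equiv-(v_i-s_mq_i)/h'_i\pmod1,\qquad s_m=\sum_iy_i+\sum_ih_i\theta_i.
\]
Therefore
\begin{equation}\label{eq:phase}
\ee(b^T\theta+b'^T\theta')=\ee\Bigl(-\sum_i\frac{b'_iv_i}{h'_i}\Bigr)\,
\ee\Bigl(\tau\sum_iy_i\Bigr)\,\ee\Bigl(\sum_i(b_i+\tau h_i)\theta_i\Bigr).
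\end{equation}
The first factor is absorbed into \(g\). Note that \(|\tau|H\le L^{O(1)}\).

We make three changes. First, discard the event \(\dist(\tau H,\Z)<2\eta\), which has probability at most \(L^{O(1)}\eta\) by Lemma~\ref{lm:spread}. Second, replace \(\tau\) in \eqref{eq:phase} by a nearest multiple \(\tau_0\) of \(\eta\). This moves the phase by at most \(\eta|s_m|\) and leaves \(\dist(\tau_0H,\Z)\ge\eta\). Third, replace \(\theta\) by \(\vartheta(y+\zeta)\), using \eqref{eq:close}. The total change in the expectation is at most \(L^{O(1)}\eta\), with an exponent independent of \(\eta\) and \(N\). We choose \(\eta\) to make it at most \(L^{-4}\).

Now split the expectation according to the value of \(\tau_0\). There are at most \(L^{O(1)}/u\) values. The indicators of each value and of the retained event depend only on \(x_j\), so they can be absorbed into \(f\). For a fixed value, the last factor of \eqref{eq:phase} is a fixed periodic function of \(y+\zeta\). By \eqref{eq:fourier}, the contribution is a sum of at most \((2N)^m\) terms of the form
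\[
c_\xi\,\E fg\,\ee\Bigl(\sum_i(\tau_0+\xi_i/H)q_iv_i\Bigr).
\]
In every term, all \(m\) frequencies have modulus between \(\eta/H\) and \(L^{O(1)}/u\). Corollary~\ref{cor:bil} bounds the contribution by \((2N\gamma)^m\le u^{m/20}\le u^2\). The sum over \(\tau_0\) is at most \(L^{O(1)}u\le L^{-4}\), which proves item 2.
\end{proof}

Because the weights are arbitrary, they can carry all earlier rounding errors. We use this next.

\section{Joint Law of the Rounding Errors}\label{sec:joint}

Let \(\Theta^*\) be a vector of \(mn(n-1)\) independent variables, each uniform on \([-\frac12,\frac12]\). The next theorem compares the actual errors with this vector.

\begin{thm}[Small bias of the rounding errors]\label{thm:main}
Assume \eqref{H}. With probability at least \(1-1/L\), the cell of \(X\) is good. Conditional on any good cell, there is no breakdown, the spacings are constant, and the following hold.
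\begin{enumerate}
\item For every nonzero integer vector \(b\) with \(\|b\|_\infty\le L\), whatever its support,
\[
|\E\,\ee(b^T\Theta)|\le1/L.
\]
\item Let \(\theta_{jk}=(\theta_{ijk})_{i=1}^m\). If each \(\Phi_{jk}\) is bounded by one and \(L^3\)-Lipschitz for \(\|\cdot\|_\infty\), then
\[
\Bigl|\E\prod_{j<k}\Phi_{jk}(\theta_{jk})-\prod_{j<k}\int\Phi_{jk}\Bigr|\le1/L.
\]
\item For every product \(M\) of \(d\) coordinates, with repetitions allowed,
\[
|\E M(\Theta)-\E M(\Theta^*)|\le(8\ln L)^dL^{-1/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The opening assertions are in Lemmas~\ref{lm:reg} and~\ref{lm:spread}. Order the pairs \((j,k)\) lexicographically. Fix a pair and condition on all columns except \(x_j\) and \(x_k\). The errors of a pair \((j',k')\) depend only on \(x_1,\dots,x_{j'}\) and \(x_{k'}\). No pair before \((j,k)\) therefore involves both \(x_j\) and \(x_k\). Any product of functions of the individual earlier pairs has the form \(f(x_j)g(x_k)\).

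For item 1, apply item 2 of Proposition~\ref{prp:one} to the last pair on which \(b\) is nonzero. For item 2, replace the factors by their integrals one at a time, beginning with the last. By item 1 of that proposition, each replacement costs at most \(L^{-3}\).

For item 3, add independent variables with the Fej\'er density of order \(N=L\) to the coordinates of \(\Theta\). Reduce modulo one into \([-\frac12,\frac12)\), and call the result \(\tilde\Theta\). For \(a\ge1\), the Fourier coefficient of \(t^a\) on this interval at frequency \(\xi\ne0\) has modulus at most \(1/(\pi|\xi|)\). The coefficients with \(|\xi|<L\) thus have absolute sum at most \(2\ln L\). Item 1 gives
\[
|\E M(\tilde\Theta)-\E M(\Theta^*)|\le(2\ln L)^d/L.
\]
It also shows that each coordinate of \(\tilde\Theta\) has density at most \(2\). Put \(t=L^{-1/2}\). A coordinate of \(\tilde\Theta\) is within \(t\) of that of \(\Theta\) unless the added variable exceeds \(t\) in modulus or the result is within \(t\) of \(\pm\frac12\). These exceptions have probability at most \(t/2+4t\). Hence \(\E|M(\Theta)-M(\tilde\Theta)|\le6dt\), and item 3 follows.
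\end{proof}

Without the conditioning, the same estimates hold with an additional error of at most \(2/L\). Item 2 gives a precise form of the Gaussian hypothesis of \cite{llm}.

\begin{cor}[Normal approximation for the coefficient errors]\label{cor:gauss}
Assume \eqref{H} and condition on a good cell. Set
\[
\varsigma_{jk}^2=\frac1{12}\sum_ih_{ijk}^2,\qquad \beta_{jk}=\frac{\max_ih_{ijk}}{\varsigma_{jk}}.
\]
Let \(g\sim N(0,1)\). For every nonempty set \(\mathcal S\) of pairs and all real \(t_{jk}\),
\[
\Bigl|\PP\bigl(\delta_{jk}\le t_{jk}\varsigma_{jk}\text{ for all }(j,k)\in\mathcal S\bigr)-\prod_{\mathcal S}\PP(g\le t_{jk})\Bigr|\le C\sum_{\mathcal S}\beta_{jk}.
\]
\end{cor}

\begin{proof}
Bound each indicator above and below by a piecewise linear function of \(\delta_{jk}/\varsigma_{jk}\) that passes from one to zero over an interval of length \(\beta_{jk}\). As functions of \(\theta_{jk}\), these are \(m\)-Lipschitz. Item 2 of Theorem~\ref{thm:main} replaces the errors by independent uniform variables at a cost \(1/L\le\beta_{jk}\). The Berry--Esseen theorem then evaluates each factor with error at most \(C\beta_{jk}\).
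\end{proof}

The variance in this law depends on the input through the sizes of the partial sums. The approximation is useful when \(\beta_{jk}\) is small, that is, when no single rounding dominates the inner product.

\section{Loss of Orthogonality in the Computed Basis}\label{sec:loss}

We now insert the moment estimates into the identity \(U\wh R=Z+Z'\). In the next statement, \(X^\circ=Q^\circ R^\circ\) is the center of the cell, and \(d_k\) is the distance from its \(k\)th column to the span of all its other columns.

\begin{thm}[Mean-square loss of orthogonality]\label{thm:ms}
Assume \eqref{H} with \(L\ge m^{12}\), and condition on a good cell. Define
\[
\varepsilon_k^2=\frac1{12}\sum_{j<k}\sum_{i=1}^m\Bigl(h_{ijk}^2+(h'_{ijk})^2\sum_{l\le j}(Q^\circ_{il})^2\Bigr),
\qquad \Delta^2=\sum_{k=2}^n\frac{\varepsilon_k^2}{d_k^2}.
\]
Then
\[
\bigl|(\E\|U\|_F^2)^{1/2}-\Delta\bigr|\le C\Delta/m+C\mu\sqrt n\,\kappa(X^\circ).
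\]
\end{thm}

\begin{proof}
Let \(Z^\circ\) be obtained from \(Z\) by replacing the factor \(\wh q_j\) in its definition by the \(j\)th column of \(Q^\circ\). It is a fixed linear function of \(\Theta\). On the cell, \(\wh Q\) and \(\wh R^{-1}\) are within \(L^{O(1)}(w+u)\) of \(Q^\circ\) and \((R^\circ)^{-1}\), with an exponent independent of \(W\). For large \(W\), it follows that
\begin{equation}\label{eq:freeze}
\|Z-Z^\circ\|_F+\|Z\wh R^{-1}-Z^\circ(R^\circ)^{-1}\|_F\le L^{-90}u\le\Delta/m.
\end{equation}

If \(\Theta\) is replaced by \(\Theta^*\), the columns of \(Z^\circ\) become independent and centered, with mean-square norms \(\varepsilon_k^2\). Row \(k\) of \((R^\circ)^{-1}\) has norm \(1/d_k\). The mean of \(\|Z^\circ(R^\circ)^{-1}\|_F^2\) is then exactly \(\Delta^2\). By Theorem~\ref{thm:main},
\[
\|\E\Theta\Theta^T-I/12\|_2\le m^3(8\ln L)^2L^{-1/2}\le C/m.
\]
The true mean of this nonnegative quadratic form is therefore \((1+O(1/m))\Delta^2\).

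Finally, \(\|\wh Q\|_2\le2\) and column \(k\) of \(\wh R\) has norm at most \(2\|x_k\|_2\). By \eqref{eq:norm}, column \(k\) of \(Z'\) has norm at most \(C\mu\|x_k\|_2\). Hence \(\|Z'\wh R^{-1}\|_F\le C\mu\sqrt n\,\kappa(X^\circ)\), and the triangle inequality completes the proof.
\end{proof}

Thus \(\varepsilon_k/d_k\) is a rigorous counterpart of the empirical damage score in \cite{llm}. For standard Gaussian input, higher moments determine the condition number itself.

\begin{thm}[Condition number for standard Gaussian input]\label{thm:kappa}
Fix \(a>0\). Let \(X\) have independent \(N(0,1)\) entries, and let \(m\to\infty\) with \(m^a\le n\le m^{1-a}\) and \(p\ge(\ln m)^3\). Then
\[
\kappa(\wh Q)-1=(2c_*+o_{\PP}(1))\,u\sqrt n+O_{\PP}(\mu\sqrt n),
\qquad c_*^2=\frac1{12}\int_0^1\E\,\chi(\sqrt t\,g)^2\,dt,
\]
where \(g\sim N(0,1)\). In particular, \((\kappa(\wh Q)-1)/(u\sqrt n)\to2c_*\) in probability under exact normalization.
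\end{thm}

\begin{proof}
Take \(L=\lceil\exp((\ln m)^{5/2})\rceil\), so that \eqref{H} holds for large \(m\). For \(j<k\), set
\[
s_{ijk}=q_j^TJ_iP_{j-1}x_k,\qquad V_{jk}=V_{kj}=\frac1{12m}\sum_i\chi(s_{ijk})^2,
\]
and set \(V_{jj}=0\). On a good cell, \(V_{jk}=\varsigma_{jk}^2/(mu^2)\).

\emph{The variances.}
Given \(x_1,\dots,x_j\), the numbers \eqref{eq:args} are centered Gaussians of variance at most one. Thus the \(V_{jk}\) have bounded fourth moments. With probability tending to one, all spacings are at most \(Cu\sqrt{\ln m}\) and all \(V_{jk}\le C\ln m\). We claim that
\begin{equation}\label{eq:rows}
\max_j\Bigl|\frac1n\sum_kV_{jk}-c_*^2\Bigr|\to0\quad\text{in probability}.
\end{equation}
The matrix \(Q\) is Haar distributed, and \(x_k\) is independent of \(P_{j-1}\) for \(j<k\). Gaussian and spherical tail bounds show that, with probability tending to one and uniformly in \(i\) and \(l<j<k\),
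\[
\|J_iq_j\|_2^2=\tfrac im+o(1),\qquad \tfrac1m\|J_ix_k\|_2^2=\tfrac im+o(1),\qquad
|q_l^TJ_iq_j|^2\le\tfrac{C\ln m}m,
\]
\[
\|(I-P_{j-1})J_ix_k\|_2^2\le Cn\ln m.
\]
Since \(n\ln m=o(m)\), both \(\|P_{j-1}J_iq_j\|_2^2\) and \(\|P_{j-1}J_iP_{j-1}x_k\|_2^2/m\) equal \(i/m+o(1)\).

Given \(x_1,\dots,x_j\), the first of these quantities is the variance of \(s_{ijk}\). Given instead \(x_1,\dots,x_{j-1},x_k\), the variable \(s_{ijk}\) is \(\|P_{j-1}J_iP_{j-1}x_k\|_2\) times one coordinate of a uniform unit vector in \(\R^{m-j+1}\). That coordinate, multiplied by \(\sqrt m\), tends to \(N(0,1)\) in total variation and has bounded moments. The function \(t\mapsto\E\chi(\sqrt t\,g)^2\) is continuous. Under either conditioning, the mean of \(V_{jk}\) is therefore \(c_*^2+o(1)\), uniformly on the event above.

After these conditional means are subtracted, \(\sum_{k>j}V_{jk}\) is a sum of conditionally independent terms and \(\sum_{j<k}V_{jk}\) is a martingale. By Burkholder's inequality, both have fourth moment \(O(n^2)\). Markov's inequality and a union bound prove \eqref{eq:rows}.

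\emph{The spectrum.}
Condition on a good cell on which these bounds for the spacings and the \(V_{jk}\) hold. Let \(S\) be the symmetric matrix with zero diagonal and entries \(-\delta_{jk}/(u\sqrt m)\). Let \(Y\) be the part of \(Z^\circ/u\) that comes from the updates. Put \(d=\lceil(\ln m)^{5/4}\rceil\). Every trace or squared trace used below is a polynomial in \(\Theta\) of degree at most \(2d\), whose coefficients have absolute sum at most \(m^{Cd}\). By Theorem~\ref{thm:main}, replacing \(\Theta\) by \(\Theta^*\) changes its mean by \(o(1)\). We may thus compute with \(\Theta^*\).

The entries of \(S\) above the diagonal are then independent and symmetric, with variances \(V_{jk}\). Their even moments are at most the Gaussian ones, because this holds for a uniform variable and is preserved by independent symmetric sums. For the Gaussian matrix with these variances, and hence for \(S\), Bandeira and van Handel \cite[Section 2]{bvh} prove
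\[
(\E\tr S^{2d})^{1/2d}\le n^{1/2d}\Bigl(2\max_j\Bigl(\sum_kV_{jk}\Bigr)^{1/2}+C\sqrt d\,\max_{j,k}V_{jk}^{1/2}\Bigr).
\]
The right side is \((2c_*+o(1))\sqrt n\), and Markov's inequality gives \(\|S\|_2\le(2c_*+o_{\PP}(1))\sqrt n\).

For fixed powers, use Wigner's expansion of \(n^{-1}\tr(S/\sqrt n)^k\). By \eqref{eq:rows}, the tree terms converge to the moments of the semicircle law on \([-2c_*,2c_*]\). The remaining terms and the variance are at most a power of \(\ln m\) divided by \(n\). The empirical spectrum thus converges to this law in probability. Together with the norm bound, this shows that the extreme eigenvalues of \(S\) are \(\pm(2c_*+o_{\PP}(1))\sqrt n\).

Next write \(Y=\sum\theta'_{ijk}M_{ijk}\). The only nonzero column of \(M_{ijk}\) is column \(k\), equal to \((h'_{ijk}/u)(Q^\circ_{i1},\dots,Q^\circ_{ij},0,\dots,0)^T\). Both \(\sum M_{ijk}M_{ijk}^T\) and \(\sum M_{ijk}^TM_{ijk}\) have norm at most \(B=Cn^2\ln m\). The noncommutative Khintchine inequality \cite{lp} gives
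\[
(\E\tr(YY^T)^d)^{1/2d}\le Cn^{1/2d}\sqrt{dB}=o(\sqrt{mn}).
\]

\emph{The condition number.}
The entries of \(R\) above the diagonal are independent \(N(0,1)\), and \(r_{jj}^2\) is chi-square with \(m-j+1\) degrees of freedom. Hence \(\|\wh R/\sqrt m-I\|_2=o_{\PP}(1)\). By \eqref{eq:freeze} and the bound on \(Z'\) in the previous proof,
\[
\|\wh Q^T\wh Q-I-uS\|_2\le o_{\PP}(1)\,u\|S_+\|_2+o_{\PP}(u\sqrt n)+O_{\PP}(\mu\sqrt n),
\]
where \(S_+\) is the upper triangular part of \(S\). The moment bound of \cite{bvh}, applied to \(\bigl[\begin{smallmatrix}0&S_+\\S_+^T&0\end{smallmatrix}\bigr]\), gives \(\|S_+\|_2=O_{\PP}(\sqrt n)\). Taking the square root of the ratio of the extreme eigenvalues of \(\wh Q^T\wh Q\) proves the theorem.
\end{proof}

To evaluate the constant, write \(\chi(y)^2=y^24^{1-\{\log_2|y|\}}\), where braces denote the fractional part. The periodic factor has Fourier coefficients \(3/(2\ln2+2\pi\mathrm ik)\). The term \(k=0\) contributes \(1/(16\ln2)\approx0.0902\) to \(c_*^2\). By the formula \(\E|g|^s=2^{s/2}\Gamma((s+1)/2)/\sqrt\pi\), the other terms contribute less than \(2\cdot10^{-4}\) in modulus. Thus \(c_*\approx0.30\). This value belongs to the algorithm and regime specified here, and we do not claim that it applies to the experiments in \cite{llm}.

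\section{QR Factorization of Tall Random Matrices of Any Rank}\label{sec:rank}

We now drop assumption \eqref{H} and allow singular inputs. By \eqref{eq:smin}, it suffices to show that the smallest singular value of \(A+F\) remains of order \(u\).

\begin{thm}[Conditioning of the basis for arbitrary rank]\label{thm:rank}
There is an absolute constant \(C\) with the following property. Let \(X=G\Sigma\Omega\), where \(G\in\R^{m\times n}\) and \(\Omega\in\R^{n\times n}\) are independent standard Gaussian matrices and \(\Sigma\) is any nonzero diagonal matrix. Let \(p\ge C\ln m\). With probability at least \(1-C\sqrt{n^5/m}\), the algorithm does not break down and
\[
\kappa(\wh Q)\le Cmn^2.
\]
On this event, applying the algorithm once more, to \(\wh Q\), gives a basis \(\wh Q'\) with \(\|I-\wh Q'^T\wh Q'\|_2\le m^Cu\).
\end{thm}

\begin{proof}
We may assume that \(n^5\le cm\), so that \(m\) is large. After a permutation, sign changes, and scaling by a power of two, the diagonal entries of \(\Sigma\) satisfy \(\sigma_1\ge\dots\ge\sigma_n\ge0\) and \(1\le\sigma_1<2\). Let \(\rho\) be the number of them that are at least \(m^{-12}\). Let \(\omega_k\) be the columns of \(\Omega\), and put \(\nu_k=\|\Sigma\omega_k\|_2\) and \(D=\diag(\nu_k)\). Given \(\Omega\), the entries of \(x_k\) are independent \(N(0,\nu_k^2)\).

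\emph{Good events.}
Call a set of column indices \emph{admissible} if it has the form \(S=\{1,\dots,j\}\cup\{k\}\) with \(0\le j<k\). Consider three events.
\begin{itemize}
\item[\(\mathcal E_1\):] \(\|G\|_F\le m\), \(\smin(G)\ge1\), and \(|G_{i1}-yG_{i'1}|\ge m^{-4}\) for all \(i\ne i'\) and \(y\in\mathcal B\).
\item[\(\mathcal E_2\):] \(\|\Omega\|_F\le m\), and for every admissible \(S\), the first \(|S|\) rows of \(\Omega_S\) have smallest singular value at least \(m^{-3}\).
\item[\(\mathcal E_3\):] \(\|x_k\|_2\le2\nu_k\sqrt m\) for all \(k\), and no entry of \(A\) lies in \(\mathcal B\).
\end{itemize}
For small \(t\), the \(t\)-neighborhood of any dilate of \(\mathcal B\) has standard Gaussian measure at most \(Ct\ln(1/t)\). A centered Gaussian rounds into \(\mathcal B\) with probability at most \(Cu\). These facts, those in Section~\ref{sec:not}, and standard Gaussian tail bounds show that \(\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\) has probability at least \(1-Cn/m\). On \(\mathcal E_2\) we have \(\nu_k\ge m^{-3}\).

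We test the errors against the matrix \(\Psi\) with columns \(\psi_l\) and entries
\[
\Psi_{il}=\sin\frac{2\pi(A_{il}-X_{il})}{\ulp(X_{il})}=-\sin\frac{2\pi X_{il}}{\ulp(X_{il})}.
\]

\emph{First decorrelation estimate.}
If the vector \(y\) is a function of \(G\) and of the columns of \(\Omega\) other than \(\omega_l\), then
\begin{equation}\label{eq:dec}
\E\,\mathbf 1_{\mathcal E}(\psi_l^Ty)^2\le2\,\E\|y\|_2^2.
\end{equation}
To prove this, fix \(G\) in \(\mathcal E_1\) and \(i\ne i'\). Except with probability \(Cm^{-3}\), both \(|X_{il}|\) and \(|X_{i'l}|\) lie in \([m^{-7},m^3]\). Fix all entries of \(\omega_l\) except the first, which we call \(t\). The retained values of \(t\) form \(O(\ln m)\) intervals on which \(h=\ulp(X_{il})\) and \(h'=\ulp(X_{i'l})\) are constant. On each interval, \(\Psi_{il}\Psi_{i'l}\) is a combination of two cosines in \(t\), with frequencies of modulus
\[
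\sigma_1|G_{i1}/h\pm G_{i'1}/h'|\ge m^{-4}/h\ge1/(2m^7u).
\]
Integration by parts against the Gaussian density bounds each integral by \(Cm^7u\). The off-diagonal entries of \(\E[\psi_l\psi_l^T\mid G]\) therefore have modulus at most \(m^{-2}\), and its norm is at most \(2\). Since \(\psi_l\) and \(y\) are independent given \(G\), inequality \eqref{eq:dec} follows.

\emph{Second decorrelation estimate.}
Inequality \eqref{eq:dec} also holds if \(y\) is a function of \(\Omega\) and of the rounded columns \(A_S\), where \(S\) is admissible, \(|S|\le\rho\), and \(l\in S\).

Fix \(\Omega\) in \(\mathcal E_2\). Since \(\smin(\Sigma\Omega_S)\ge m^{-15}\), the rows of \(X_S\) are independent Gaussians with covariance at least \(m^{-30}I\). Condition also on a value of \(A_S\) with \(\|A_S\|_F\le m^3\) and no entry in \(\mathcal B\); no other values occur on \(\mathcal E\). The rows remain independent. Each is confined to a box centered at its rounded value, on which its density is constant up to a factor \(1+m^{O(1)}u\). The function \(\Psi_{il}\) is odd about the center of this box. Thus the entries of \(\psi_l\) are conditionally independent, with means of modulus at most \(1/m\). Their second-moment matrix again has norm at most \(2\), and \(y\) is now fixed. This proves the claim.

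\emph{The errors of the algorithm.}
We show that, for all \(l\) and all \(j\le k\),
\begin{equation}\label{eq:f}
\E\,\mathbf 1_{\mathcal E}(\psi_l^Tf_{jk}/\nu_k)^2\le Cmu^2.
\end{equation}
The vector \(f_{jk}\) is a function of \(A_S\), where \(S=\{1,\dots,j\}\cup\{k\}\) is admissible. By Lemma~\ref{lm:id}, \(\E\|f_{jk}/\nu_k\|_2^2\le4mu^2\). If \(|S|\le\rho\), then \eqref{eq:f} follows from the first estimate when \(l\notin S\) and from the second when \(l\in S\).

Suppose that \(|S|>\rho\), so that \(j\ge\rho\) and \(k>\rho\). On \(\mathcal E\), we can subtract from \(\omega_k\) a combination of \(\omega_1,\dots,\omega_\rho\) that annihilates its first \(\rho\) entries and leaves a vector of norm at most \(2m^5\). Hence
\[
\|P_\rho x_k\|_2\le m\cdot m^{-12}\cdot2m^5=2m^{-6}.
\]
Also \(\smin([x_1,\dots,x_\rho])\ge m^{-15}\). Lemma~\ref{lm:fwd} with \(L=m\) gives \(\|\wh v_k^{(\rho+1)}\|_2\le3m^{-6}\), and later steps at most double this norm. The error of a fused multiply-add is at most \(u\) times its \emph{result}. Together with \eqref{eq:norm}, this gives \(\|f_{jk}\|_2\le6m^{-6}u\le u\nu_k\). Since \(\|\psi_l\|_2^2\le m\), inequality \eqref{eq:f} follows in this case too.

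\emph{The smallest singular value.}
Set \(E=(A+F-X)D^{-1}\), and write \(\Psi^TE=\Lambda+B_1\), where \(\Lambda\) is diagonal with entries \(\psi_k^T(a_k-x_k)/\nu_k\). Given \(\Omega\), each such entry is a sum of \(m\) independent nonnegative terms. A term is at least \(u/12\) when \(\nu_k\le|X_{ik}|\le2\nu_k\) and the scaled storage error has modulus in \([\frac18,\frac38]\). This happens with probability at least \(c\). By Chernoff's bound, \(\smin(\Lambda)\ge cmu\), except with probability \(ne^{-cm}\).

Each entry of \(B_1\) is a sum of at most \(n\) terms covered by \eqref{eq:f} and at most one term \(\psi_l^T(a_k-x_k)/\nu_k\) with \(l\ne k\). The latter is covered by the first decorrelation estimate. Therefore
\[
\E\,\mathbf 1_{\mathcal E}\|B_1\|_F\le Cn^2u\sqrt m.
\]
Let \(P\) be the orthogonal projector onto the range of \(G\). Applying \eqref{eq:dec} to an orthonormal basis of that range gives \(\E\mathbf 1_{\mathcal E}\|P\Psi\|_F^2\le2n^2\). On \(\mathcal E\) we have \(\|E\|_F\le Cn^{3/2}u\sqrt m\). Thus \(B_2=\Psi^TPE\) satisfies
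\[
\E\,\mathbf 1_{\mathcal E}\|B_2\|_F\le Cn^{5/2}u\sqrt m.
\]
Since \((I-P)X=0\),
\[
\Psi^T(I-P)(A+F)D^{-1}=\Lambda+B_1-B_2.
\]
By Markov's inequality, with probability at least \(1-C\sqrt{n^5/m}\), the event \(\mathcal E\) holds and the right side has smallest singular value at least \(cmu\). Since \(\|\Psi\|_2\le\sqrt{mn}\), we obtain
\[
\smin((A+F)D^{-1})\ge cu\sqrt{m/n}.
\]

Lemma~\ref{lm:id} now excludes breakdown and gives \(\|(Z+Z')D^{-1}\|_F\le Cnm^{3/2}u\). By \eqref{eq:smin}, \(1/\smin(\wh Q)\le Cmn^{3/2}\). As \(\|\wh Q\|_2\le2\sqrt n\), the condition-number bound follows. The last assertion is Lemma~\ref{lm:fwd} with input \(\wh Q\).
\end{proof}

This theorem covers ordinary floating-point normalization. Its proof uses only the worst-case bound on \(\delta_{jk}\), so it also holds for any fixed order of summation in the inner products.

\section{Summary}

Table~\ref{tab} lists the hypotheses of the main results. No simulations were run for this paper.

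\begin{table}[ht]
\centering\small
\caption{Results for MGS with rounding to nearest and fused multiply-adds.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Input & Shape & Bits, at least\\
\midrule
Small bias (Theorem~\ref{thm:main}) & \(A_0+\sigma G\) & \(m\ge\max\{4n,40\}\) & \(C\log(m/\sigma)\)\\
Mean-square loss\(^\dagger\) (Theorem~\ref{thm:ms}) & \(A_0+\sigma G\) & \(m\ge\max\{4n,40\}\) & \(C\log(m/\sigma)\)\\
\(\kappa(\wh Q)-1\sim2c_*u\sqrt n\,^\dagger\) (Theorem~\ref{thm:kappa}) & \(G\) & \(m^a\le n\le m^{1-a}\) & \((\ln m)^3\)\\
\(\kappa(\wh Q)\le Cmn^2\) (Theorem~\ref{thm:rank}) & \(G\Sigma\Omega\) & \(m\gg n^5\) & \(C\log m\)\\
\bottomrule
\end{tabular}

\smallskip
\(^\dagger\)Up to an additive term proportional to the normalization tolerance \(\mu\).
\end{table}

\section{Conclusion and future research}

For Gaussian-perturbed inputs with \(m\ge\max\{4n,40\}\) and a sufficiently large logarithmic precision, the multiply-add errors of MGS pass the Fourier and moment tests of Theorem~\ref{thm:main}. Calculations that rest on these tests then apply to the deterministic algorithm, with no hypothesis on its errors. For the very tall Gaussian products of Theorem~\ref{thm:rank}, the computed basis stays polynomially conditioned at every rank. This proves, for that class of inputs, the behavior that motivated \cite{llm}.

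Several cases remain open. We bounded the normalization errors but did not determine their law, and we did not treat separately rounded multiplications and additions. We do not know whether Theorem~\ref{thm:main} extends to square matrices, or whether Theorem~\ref{thm:rank} holds with \(m\) proportional to \(n\). It would also be valuable to reduce the precision constants far enough to reach the standard floating-point formats.

\end{document}
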